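# Efficient Nearly-Fair Division with Capacity Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents with additive utilities divide indivisible goods and chores. The items are grouped into categories, and each category has a capacity shared by both agents. Shoshan, Hazon and Segal-Halevi showed that one can find, in $O(m^4)$ time for $m$ items, a feasible allocation that is Pareto-optimal and envy-free up to one good and one chore from the same category. It is envy-free up to one item if each agent regards each category as all goods or all chores. We give a short, self-contained proof of this theorem, including the running time. The proof rests on one invariant: in every category, the first agent holds the items with the highest scores. When all items are goods, the argument also handles two agents with different capacities, with envy measured against feasible subsets of the other bundle.

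## 1 Introduction

Fair division often involves both *goods* and *chores*, together with limits on what one person may receive. For example, two doctors sharing a clinic may have to divide day, night and weekend shifts. They may disagree on which shifts are desirable, and the clinic may cap the number of shifts of each kind per doctor. The kinds of shifts are called *categories*, the caps are called *capacities*, and an allocation that respects them is *feasible*.

We would like an allocation that is both efficient and fair. Efficiency means *Pareto optimality* (PO) among feasible allocations. The usual fairness criterion, *envy-freeness up to one item* (EF1), may be unattainable. If a category of capacity 1 holds one good and one chore, then whoever receives the chore remains envious after either item is removed. Shoshan, Hazon and Segal-Halevi [10] therefore introduced *EF[1,1]*, which allows removing one item from each bundle, both from the same category.

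Their main theorem concerns two agents with additive utilities and common capacities. It says that a feasible PO and EF[1,1] allocation can be found in $O(m^4)$ time. Their algorithm repeatedly exchanges two items between the agents, and the hard part of their proof is showing that an exchange preserves efficiency. That step uses a decomposition into exchange cycles, several inequalities between ratios, and a nested case analysis over four types of item pairs.

We prove the same theorem, for the same algorithm, without these steps. Give each item $o$ the score $u_1(o)-\lambda u_2(o)$, where $\lambda>0$, and let agent 1 hold the top half of every category. Such an allocation is PO. While agent 2 has too much envy, raise $\lambda$ until two items held by different agents tie, and exchange them. Since their scores are equal, agent 1 still holds the top half. The scores also give fairness: agent 2 preferred agent 1's side of the items that did not move, and this forces agent 1 to prefer it too.

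The complete proof is in Sections 3 and 4 and relies on no earlier result. The appendix extends it, for goods only, to different capacities, a case left open in [10].

## 2 Related Work

### 2.1 Mixtures of Goods and Chores

Without capacities, Aziz, Caragiannis, Igarashi and Walsh [1] find an EF1 and PO allocation for two agents by a discrete version of the Adjusted Winner rule [4]. They move items in order of a utility ratio and stop as soon as the disadvantaged agent is satisfied. Garg and Sharma [7] treat two agents with unequal entitlements by raising prices until an item can be transferred. Our argument follows this pattern of helping one agent while keeping the other satisfied.

### 2.2 Constraints

For goods, Biswas and Barman [2] obtain EF1 under common capacities. Dror, Feldman and Segal-Halevi [6] define feasible envy and obtain the corresponding version of EF1 for two agents with different capacities. Neither of these two results guarantees PO.

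### 2.3 Efficiency and Fairness

The closest work is [10]. The dummy items, the weighted sums and the exchange rule come from there, as does the idea of deleting the exchanged pair to certify fairness. The scores appear there too: the authors draw them as lines to explain the algorithm, and note in an example that agent 1 holds the top lines. Our contribution is to turn that picture into the invariant of the proof, and to derive both efficiency and fairness from it.

Igarashi and Meunier [8] extend the theorem to $n$ agents and $k$ categories. They find a PO allocation in which any given agent can be freed of envy by reallocating at most $\min\{k+1,n\}(n-1)$ items. This gives a second proof for two agents.

For goods in equal-size bundles, Kawase and Mahara [9] compute an EF1 and fractionally PO allocation when there are two valuation types. Bogomolnaia, Baklanov and Victorova [3] combine PO with envy-freeness up to one exchange for two agents with equal-size bundles. A more recent result for goods, summarized in [5], combines efficiency with one deletion *per category*.

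### 2.4 Alternative Techniques

Table 1 compares the tools used in the nearest proofs. All of them vary the agents' weights.

| Paper | Setting | Main tools |
|---|---|---|
| [10] | two agents, categories, goods and chores | matchings, exchange cycles, case analysis of ratios, envy graphs |
| [8] | $n$ agents, categories, goods and chores | KKM lemma, perturbation, dimensions of polytope faces |
| [9] | two types, equal-size bundles, goods | LP duality, shortest-path potentials |
| This paper | as in [10] | sorting by a score |

*Table 1: Proofs of fairness and efficiency under capacities.*

## 3 Notations

There are two agents and a set $M$ of $m$ items, partitioned into nonempty categories $C_1,\dots,C_k$. Category $C_c$ has an integer capacity $s_c$ with $|C_c|/2\le s_c\le |C_c|$. Agent $i$ has a utility function $u_i:M\to\mathbb R$. Every function on items is extended to sets by summation. An instance is *same-sign* if, for each agent $i$ and each category, $u_i$ is nonnegative on the whole category or nonpositive on the whole category.

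An *allocation* is a partition $A=(A_1,A_2)$ of $M$. It is *feasible* if $|A_i\cap C_c|\le s_c$ for all $i$ and $c$. Writing $j$ for the other agent, we say that $i$ *envies* $j$ if $u_i(A_i)<u_i(A_j)$.

**Definition 3.1.** Agent $i$ is *content* in $A$ if there are sets $T\subseteq A_i$ and $G\subseteq A_j$, each of size at most 1, such that $T\cup G$ lies in one category and
$$u_i(A_i\setminus T)\ge u_i(A_j\setminus G).$$
The allocation is *EF[1,1]* if both agents are content. It is *EF1* if, in addition, each agent can take one of $T,G$ to be empty.

**Lemma 3.2** (observed in [10]). *In a same-sign instance, every EF[1,1] allocation is EF1.*

*Proof.* If $u_i\ge0$ on the category containing $T\cup G$, replace $T$ by $\emptyset$. Otherwise $u_i\le 0$ there, and we replace $G$ by $\emptyset$. Either change preserves the inequality. ∎

**Definition 3.3.** A feasible allocation is *PO* if no feasible allocation is better for one agent and at least as good for the other. For weights $w=(w_1,w_2)$, it is *$w$-maximal* if it maximizes $w_1u_1(A_1)+w_2u_2(A_2)$ among feasible allocations.

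If both weights are positive, a $w$-maximal allocation is PO, because a Pareto improvement would increase the sum.

## 4 Finding a PO and EF[1,1] Division

### 4.1 Preprocessing

Add dummy items, worth 0 to both agents, until each category $C_c$ has $2s_c$ items. There are now at most $2m$ items, and an allocation is feasible exactly when each agent holds $s_c$ items of each $C_c$.

Every feasible allocation of the original items extends to one of the padded instance, and every feasible allocation of the padded instance restricts to one of the original. Utilities are unchanged, and a dummy in $T$ or $G$ can be dropped. It therefore suffices to treat the padded instance.

### 4.2 Scores and Weighted Sums

An *exchangeable pair* in $A$ is a pair $(a,b)$ of items from one category, with $a\in A_1$ and $b\in A_2$. Exchanging these two items preserves feasibility.

**Definition 4.1.** For $\lambda>0$, the *score* of an item $o$ is
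$$f_\lambda(o)=u_1(o)-\lambda u_2(o).$$
A feasible allocation is *$\lambda$-sorted* if $f_\lambda(a)\ge f_\lambda(b)$ for every exchangeable pair $(a,b)$.

**Proposition 4.2.** *A feasible allocation is $\lambda$-sorted if and only if it is $w$-maximal for $w=\left(\frac1{1+\lambda},\frac{\lambda}{1+\lambda}\right)$.*

*Proof.* We have $u_1(A_1)+\lambda u_2(A_2)=f_\lambda(A_1)+\lambda u_2(M)$. The last term is constant, and $A_1$ may be any choice of $s_c$ items from each $C_c$. So the sum is largest exactly when $A_1$ takes $s_c$ highest-scoring items from each $C_c$. ∎

**Lemma 4.3.** *Let $A$ be $\lambda$-sorted, and let $X\subseteq A_1$ and $Y\subseteq A_2$ have equally many items in each category. If $u_2(X)>u_2(Y)$, then $u_1(X)>u_1(Y)$.*

*Proof.* Matching $X$ with $Y$ inside each category gives $f_\lambda(X)\ge f_\lambda(Y)$. That is,
$$u_1(X)-u_1(Y)\ \ge\ \lambda\bigl(u_2(X)-u_2(Y)\bigr)\ >\ 0. \qquad ∎$$

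### 4.3 Exchanging Pairs of Items

Call an exchangeable pair $(a,b)$ *improving* if $u_2(a)>u_2(b)$. Its *ratio* is
$$\rho(a,b)=\frac{u_1(a)-u_1(b)}{u_2(a)-u_2(b)}.$$
The first lemma below maintains fairness for agent 1, and the second maintains efficiency.

**Lemma 4.4.** *Let $A$ be $\lambda$-sorted, and suppose that agent 2 is not content. Then an improving pair exists, and agent 1 is content after the exchange of any exchangeable pair.*

*Proof.* Match $A_1$ with $A_2$ inside each category. Since $u_2(A_1)>u_2(A_2)$, some matched pair is improving.

Now let $(a,b)$ be any exchangeable pair, and put $X=A_1\setminus\{a\}$ and $Y=A_2\setminus\{b\}$. Agent 2 is not content, so $u_2(X)>u_2(Y)$. By Lemma 4.3, $u_1(X)>u_1(Y)$. The bundles after the exchange are $X\cup\{b\}$ and $Y\cup\{a\}$, so agent 1 is content with $T=\{b\}$ and $G=\{a\}$. ∎

**Lemma 4.5.** *Let $A$ be $\lambda$-sorted, and let $(a,b)$ be an improving pair of smallest ratio $\mu$. Then $\mu\ge\lambda$ and $f_\mu(a)=f_\mu(b)$. Both $A$ and the allocation obtained by exchanging $a$ and $b$ are $\mu$-sorted.*

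*Proof.* For an exchangeable pair $(x,y)$, consider the gap
$$f_t(x)-f_t(y)=\bigl(u_1(x)-u_1(y)\bigr)-t\bigl(u_2(x)-u_2(y)\bigr),$$
which is nonnegative at $t=\lambda$. If the pair is improving, the gap decreases with $t$ and reaches zero at $t=\rho(x,y)$. Otherwise it never decreases.

Hence $\mu\ge\lambda$, all gaps are nonnegative at $t=\mu$, and the gap of $(a,b)$ is zero there. So $A$ is $\mu$-sorted. Exchanging two items of equal score in one category leaves it $\mu$-sorted. ∎

### 4.4 Algorithm for Two Agents

> **Algorithm 1**
>
> 1. Let $A$ be any 1-sorted allocation.
> 2. If agent 1 envies agent 2, interchange the agents' names.
> 3. While agent 2 is not content, exchange an improving pair of smallest ratio, breaking ties arbitrarily.
> 4. Return $A$.

For example, take one category of capacity 2 with the following utilities.

| | $o_1$ | $o_2$ | $o_3$ | $o_4$ |
|---|---|---|---|---|
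| Agent 1 | 2 | 9 | −2 | −1 |
| Agent 2 | 1 | 6 | −1 | 0 |

The scores at $\lambda=1$ are $1,3,-1,-1$, so $A_1=\{o_1,o_2\}$, and agent 2 is not content. The smallest ratio is $\rho(o_2,o_3)=11/7$, at which the scores are $\frac37,-\frac37,-\frac37,-1$. Exchanging the tied items gives $A_1=\{o_1,o_3\}$. Now agent 2 has no envy, and agent 1 has none once $o_2$ and $o_3$ are removed.

**Theorem 4.6.** *For two agents with additive utilities and common capacities, Algorithm 1 returns a feasible allocation that is $w$-maximal for some positive weights, and hence PO. The allocation is EF[1,1], and it is EF1 if the instance is same-sign. The algorithm uses $O(m^4)$ arithmetic operations and comparisons.*

*Proof.* We show that the following holds throughout Step 3:

$$A \text{ is $\lambda$-sorted for some } \lambda\ge1, \text{ and agent 1 is content.} \tag{$*$}$$

By Lemma 4.3 with $X=A_1$ and $Y=A_2$, at most one agent is envious after Step 1. So agent 1 has no envy after Step 2. The allocation is still 1-sorted, since by Proposition 4.2 this means maximizing the symmetric sum $u_1(A_1)+u_2(A_2)$. Thus $(*)$ holds initially. By Lemmas 4.4 and 4.5, each iteration can be carried out and preserves $(*)$.

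For termination, number the items $1,2,\dots$ in nondecreasing order of $u_2$. Each exchange gives agent 2 a higher-numbered item than the one she gives up. The sum of the numbers in her bundle is at most $(2m)^2$, so there are at most $4m^2$ exchanges.

When the loop ends, both agents are content. Proposition 4.2 and Lemma 3.2 give the remaining properties of the allocation.

Finally, Step 1 is a sort. Each iteration computes the values of the two bundles and then scans $O(m^2)$ choices of $(T,G)$ and $O(m^2)$ ratios, each in constant time. The total is $O(m^4)$. ∎

**Remark 4.7.** The algorithm of [10] starts from a $(\frac12,\frac12)$-maximal allocation and exchanges an improving pair with the largest value of $1/\rho$ until the allocation is EF[1,1]. By Proposition 4.2, its starting point is that of Algorithm 1. By $(*)$, improving pairs have ratio at least 1 and agent 1 is always content, so the exchange rules and the stopping rules agree as well. Theorem 4.6 therefore proves both the correctness theorem and the running-time theorem of [10].

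## 5 Conclusion and Future Work

The two-agent theorem follows from keeping each category sorted by a single score. An exchange at a tie preserves efficiency, and one inequality shows that it leaves agent 1 content.

### 5.1 Three or More Agents

With more agents, a weighted sum is no longer maximized by sorting one list, so our proof does not apply. A guarantee that allows more items to move is given in [8].

### 5.2 More General Constraints

The authors of [10] ask about agents with different capacities. They point out that their fairness argument needs the agents to be able to trade whole bundles. Lemma 4.3 needs no such trade, and this lets us answer the question for goods.

Let agent $i$ have integer capacities $0\le s_{i,c}\le|C_c|$, with $s_{1,c}+s_{2,c}\ge|C_c|$. Let $\hat u_i(Z)$ be the largest value of $u_i$ on a subset of $Z$ that respects $i$'s capacities. Following [6], a feasible allocation is *F-EF1* if each agent $i$ has a set $G\subseteq A_j$ with $|G|\le1$ and $u_i(A_i)\ge\hat u_i(A_j\setminus G)$.

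**Theorem 5.1.** *For two agents with nonnegative additive utilities, common categories and possibly different capacities, a feasible F-EF1 and PO allocation can be found in $O(m^4)$ operations.*

The proof is in the appendix. We make no claim about different capacities in the presence of chores, or about general matroid constraints.

## Appendix: Proof of Theorem 5.1

This appendix is not needed for Theorem 4.6.

Pad each $C_c$ to $s_{1,c}+s_{2,c}$ items, so that agent $i$ holds exactly $s_{i,c}$ of them. Dummies do not affect $\hat u_i$. Proposition 4.2 and Lemmas 4.3 and 4.5 hold with the same proofs, except that $A_1$ now takes $s_{1,c}$ items from $C_c$. Run Algorithm 1, with "$i$ envies" meaning $u_i(A_i)<\hat u_i(A_j)$ and "$i$ is content" meaning that her F-EF1 condition holds. We check $(*)$ again.

Call a set *full* if it has exactly $\min\{s_{1,c},s_{2,c}\}$ items from each $C_c$. Since utilities are nonnegative, $\hat u_i(A_j)$ is the largest value of $u_i$ on a full subset of $A_j$.

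**Initialization and improving pairs.** Suppose that $A$ is $\lambda$-sorted and agent 2 envies. Then some full $X\subseteq A_1$ has $u_2(X)>u_2(A_2)$. For every full $Y\subseteq A_2$ we get $u_2(X)>u_2(Y)$, so an improving pair exists. Lemma 4.3 also gives $u_1(A_1)\ge u_1(X)>u_1(Y)$ for every such $Y$, so agent 1 does not envy. Hence $(*)$ holds after Step 2, and every iteration can be carried out.

**One exchange.** Suppose that agent 2 is not content, and that the algorithm exchanges $(a,b)$, of ratio $\mu$, to obtain $A'$. By Lemma 4.5, $A'$ is $\mu$-sorted.

Since agent 2 is not content, some subset of $A_1\setminus\{a\}$ respects her capacities and is worth more to her than $A_2$. Extend it to a full set $X\subseteq A_1'$, and let $Y\subseteq A_2$ be any full set. Then $u_2(X)>u_2(A_2)\ge u_2(Y)$.

The allocation $A$ is $\mu$-sorted and $f_\mu(b)=f_\mu(a)$. So every item of $A_1'$ scores at least as much as every item of $A_2$ in the same category. Thus $f_\mu(X)\ge f_\mu(Y)$, which gives $u_1(X)>u_1(Y)$ as in Lemma 4.3. Since $Y$ was arbitrary and $A_2'\setminus\{a\}\subseteq A_2$,
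$$u_1(A_1')\ \ge\ u_1(X)\ >\ \hat u_1(A_2)\ \ge\ \hat u_1(A_2'\setminus\{a\}).$$
So agent 1 is content in $A'$, and $(*)$ is preserved.

**Running time.** The bound of $4m^2$ exchanges is unchanged. After sorting the items once by each utility, a value of $\hat u_i$ takes $O(m)$ operations, so testing whether agent 2 is content takes $O(m^2)$. The algorithm therefore stops within $O(m^4)$ operations. At that point both agents are content, and the allocation is PO by Proposition 4.2. ∎
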